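\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\Finish}{\textsc{Finish}}

\begin{document}
\title{Finding a Hidden Hyperedge in Any Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-uniform hypergraph on $n$ vertices is hidden, and a query reveals whether a chosen set of vertices contains an edge. For all fixed $k$ and $r$, we determine up to a constant factor how many queries a randomized $r$-round algorithm needs to find one edge. For $r<k$ the answer is $\Theta(n^{\alpha})$, for an explicit exponent $\alpha$ that equals $(k-1)/r^2$ whenever $r$ divides $k-1$. The answer is $\Theta(\log^2 n)$ for $k\le r<2k$, and $\Theta(\log n)$ for $r\ge 2k$.

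This settles two questions of Kupfer and Nisan, on hypergraphs and on adaptive randomized algorithms, and removes the logarithmic gap in their main theorem. For graphs, their $\tilde O(rn^{1/r})$ bound drops to $\Theta(\log^2 n)$ already with two rounds. We also solve the problem that motivated their work: maximizing an OXS valuation with $k$ unit-demand components over sets of $k$ items takes $\Theta(n^{k-1})$ randomized non-adaptive value queries, and only polylogarithmically many in two rounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a $k$-uniform hypergraph on $n$ known vertices is hidden from you, and you want to name one of its edges. You may point at any set of vertices and be told whether it contains an edge. Your queries must be submitted in $r$ batches, and the answers to a batch arrive together. How does the number of queries depend on $k$ and $r$?

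This is the black-box form of reducing search to decision, in parallel, when solutions have size $k$. Kupfer and Nisan~\cite{KN} studied it for graphs. They placed the randomized one-round complexity between $\Omega(n/\log^2 n)$ and $O(n\log^3 n)$, and gave an $r$-round algorithm with $\tilde O(rn^{1/r})$ queries. They asked whether the logarithmic gaps can be closed, whether their $r$-round bound is optimal, and what happens for hypergraphs. We determine the complexity for every $k$ and $r$.

\subsection{Warmup}

Two informal arguments suggest the shape of the answer. First take a graph, and repeatedly discard a random half of its vertices. With constant probability, the edges of the last set that still contains an edge all share a vertex. We can query all the sets of this chain at once, and read the name of that vertex bit by bit in the same round. A second round finds one of its neighbors in the same way. So two rounds need only $O(\log^2 n)$ queries. In a hypergraph, each round likewise yields one vertex at little cost, and the interesting case is $r<k$.

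Now take a complete $k$-partite hypergraph whose parts are hidden. Suppose that $g$ of the parts have density $\rho$ and that the others have density at least $\lambda\rho$. A query with many more than $1/(\lambda\rho)$ vertices meets all the dense parts, and so says nothing about them. A smaller query meets all $g$ sparse parts with probability at most about $\lambda^{-g}$. Thus a round of $q\ll\lambda^g$ queries exposes only the sparse parts. Stack $r$ such steps, with $g_i$ parts in step $i$ and one last part on top. Step $i$ raises the density by a factor of about $q^{1/g_i}$, and the total factor available is $n$. This staircase therefore defeats the algorithm whenever
\[
q^{1/g_1+\dots+1/g_r}\ll n .
\]
Most of our work goes into showing that no hypergraph is harder than such a staircase.

\subsection{Our Results}

For $1\le r<k$, define $\alpha(k,r)$ by
\begin{equation}\label{eq:alpha}
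\frac1{\alpha(k,r)}=\min\set{\frac1{g_1}+\dots+\frac1{g_r}\ :\ g_1,\dots,g_r\text{ are positive integers with sum }k-1}.
\end{equation}
By convexity, the minimum is attained when the $g_i$ are as equal as possible. Writing $k-1=gr+s$ with $0\le s<r$, we get
\[
\alpha(k,r)=\frac{k-1}{r^2+\frac{s(r-s)}{g(g+1)}},\qquad\text{and hence}\qquad \frac89\cdot\frac{k-1}{r^2}\le\alpha(k,r)\le\frac{k-1}{r^2}.
\]

Let $R_{k,r}(n)$ be the least number of queries with which a randomized $r$-round algorithm finds an edge, with probability at least $2/3$, in every nonempty $k$-uniform hypergraph on $n$ vertices.

\begin{theorem}\label{thm:main}
For all fixed $k,r\ge1$,
\[
R_{k,r}(n)=
\begin{cases}
\Theta\big(n^{\alpha(k,r)}\big)&\text{if } r<k,\\
\Theta(\log^2 n)&\text{if } k\le r<2k,\\
\Theta(\log n)&\text{if } r\ge 2k.
\end{cases}
\]
The algorithms may report failure, but they never output a non-edge.
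\end{theorem}

Table~\ref{table:results} lists the first cases. The row $k=2$ answers the questions of~\cite{KN} on general graphs.

\begin{table}[h]
\centering
\begin{tabular}{ccccccc}
 & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$ & $r=6$\\ \hline
$k=2$ & $n$ & $\log^2 n$ & $\log^2 n$ & $\log n$ & $\log n$ & $\log n$\\
$k=3$ & $n^2$ & $n^{1/2}$ & $\log^2 n$ & $\log^2 n$ & $\log^2 n$ & $\log n$\\
$k=4$ & $n^3$ & $n^{2/3}$ & $n^{1/3}$ & $\log^2 n$ & $\log^2 n$ & $\log^2 n$\\
$k=5$ & $n^4$ & $n$ & $n^{2/5}$ & $n^{1/4}$ & $\log^2 n$ & $\log^2 n$
\end{tabular}
\caption{The value of $R_{k,r}(n)$, up to constant factors}
\label{table:results}
\end{table}

Deterministic algorithms need $\Omega(n^{k/r})$ queries~\cite{GV}, so randomization changes the decay of the exponent from $1/r$ to $1/r^2$. In particular, for a fixed $c>0$, the number of rounds that is necessary and sufficient for a budget of $O_k(n^c)$ queries is $(1+o(1))\sqrt{k/c}$ as $k\to\infty$.

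Kupfer and Nisan came to the problem from maximization under a cardinality constraint. A monotone valuation $f$ on $n$ items is \emph{capped at $k$} if every set has a subset of at most $k$ items with the same value. The task is to find a set of at most $k$ items of maximum value, using value queries. They asked for its non-adaptive complexity when $f$ is an OXS valuation, and gave a deterministic $O(n\log n)$ upper bound for two unit-demand components.

\begin{theorem}\label{thm:val}
Fix $k\ge2$, and consider algorithms that succeed with probability at least $2/3$.
\begin{itemize}
\item For valuations capped at $k$, the $r$-round complexity is $\Theta(R_{k,r}(n))$ for every fixed $r$.
\item For OXS valuations with $k$ unit-demand components, the non-adaptive complexity is $\Theta(n^{k-1})$.
\item For these OXS valuations, and for all submodular valuations capped at $k$, two rounds of polylogarithmically many queries suffice.
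\end{itemize}
\end{theorem}

\subsection{Paper's Structure}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes notation. Section~\ref{sec:isolation} proves the isolation lemma on which our edge-finding algorithms rest. Sections~\ref{sec:few} and~\ref{sec:many} prove Theorem~\ref{thm:main} for $r<k$ and for $r\ge k$, respectively. Section~\ref{sec:discussion} lists open problems, and Appendix~\ref{app:val} proves Theorem~\ref{thm:val}.

\section{Context and Related Work}\label{sec:related}

\subsection{Motivations}

\begin{itemize}
\item \textbf{Extracting small witnesses.} In problems such as $k$-Clique and $k$-SUM, the solutions form a $k$-uniform hypergraph, and a decision algorithm run on a sub-instance answers one of our queries (see~\cite{DLM}). With unlimited adaptivity, $O(k\log n)$ queries find a solution~\cite{AC,BKK}. Theorem~\ref{thm:main} says how far this reduction can be parallelized.

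\item \textbf{Certifying monotone functions.} The oracle is a monotone Boolean function, and the edges are its minimal $1$-certificates. The adaptive complexity of finding small certificates is studied in~\cite{BKLT,GM}.

\item \textbf{Maximizing valuations.} The optimal bundles of a capped valuation form a hidden hypergraph, as observed in~\cite{KN}.
\end{itemize}

\subsection{Query Models}

\begin{itemize}
\item \textbf{Arbitrary disjunctions.} If any family of potential edges may be queried, the problem becomes our case $k=1$. The randomized one-round complexity is then $\Theta(\log^2 n)$~\cite{BCGL,KRW}. Deterministic algorithms are treated in~\cite{Katona,GV}, and the lower bound of~\cite{GV}, applied to $\binom nk$ items, is the bound $\Omega(n^{k/r})$ quoted above.

\item \textbf{Partite queries.} Here a query names $k$ disjoint sets and asks for an edge with one vertex in each. For graphs, polylogarithmically many non-adaptive queries of this kind can even sample a nearly uniform edge~\cite{AMM}. Our queries simulate partite ones along a $k$-partition that is given in advance, as in~\cite{SVX}. Our hard instances are $k$-partite too, but their parts are hidden.

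\item \textbf{Independent set queries.} These are the queries of~\cite{KN} and of this paper.
\end{itemize}

\subsection{Tasks}

Most work on independent set queries concerns learning all the edges~\cite{AC,AB} or estimating their number~\cite{CLW,DLM}. Both tasks need polynomially many queries in the worst case, even with unlimited adaptivity. For finding a single edge in a fixed number of rounds with $k\ge2$, the best randomized bounds that we know of are those of~\cite{KN}.

\subsection{Techniques}

We borrow several ideas. Isolation by random halving goes back to~\cite{VV}, and random colorings of a witness to~\cite{AYZ}. The first step of Lemma~\ref{lem:isolation} adapts Ta-Shma's proof by injection~\cite{TaShma} of the isolation lemma of~\cite{MVV}. The use of a random partition that is exposed one level per round is due to Karp, Upfal and Wigderson~\cite{KUW}. The entropy estimate in Lemma~\ref{lem:LBlog} follows Kawachi, Rossman and Watanabe~\cite{KRW}.

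The main new ingredients are a form of isolation that holds at all scales around one edge, and a schedule of queries whose cost matches the staircase up to a constant factor.

\section{Model and Preliminaries}\label{sec:model}

The input is a hypergraph $G=(V,E)$ with $|V|=n$ and $E\subseteq\binom Vk$. A set $S\subseteq V$ is \emph{positive}, written $Q(S)=1$, if it contains an edge. Otherwise it is \emph{negative}.

\begin{definition}
An \emph{$r$-round algorithm with $q$ queries} submits $r$ families of sets, with at most $q$ sets in total, and learns $Q(S)$ for each submitted set $S$. Each family may depend on the algorithm's coins and on the answers from earlier rounds. After the last round, the algorithm outputs a $k$-set or reports failure.
\end{definition}

We write $[k]=\set{1,\dots,k}$ and $x^+=\max(x,0)$. Logarithms and entropies are in base $2$. The constants in $O$, $\Omega$ and $\Theta$ may depend on $k$ and $r$, and $n$ is sufficiently large in terms of these. Put
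\[
L=\lceil\log n\rceil+k+2 .
\]
A \emph{labeling} gives each vertex $u$ a \emph{color} $c(u)\in[k]$ and a string $h(u)\in\set{0,1}^L$. The \emph{depth} $\delta(u)\in\set{0,\dots,L}$ is the number of leading zeros of $h(u)$, and $S_t=\set{u:\delta(u)\ge t}$. Our algorithms begin by drawing a uniformly random labeling.

\section{Isolating a Hidden Edge}\label{sec:isolation}

\subsection{Sets with a single edge}

We first extend Proposition~1 of~\cite{KN} to hypergraphs, by the same argument.

\begin{proposition}\label{pro:single}
For every $U\subseteq V$ there is a family $\mathcal L(U)$ of $O(\log(|U|+2))$ queries whose answers determine whether $U$ contains exactly one edge and, if it does, identify that edge.
\end{proposition}

\begin{proof}
Let $e\subseteq U$ be a $k$-set and let $u\in U\setminus e$. A uniformly random subset of $U$ contains $e$ and omits $u$ with probability $2^{-k-1}$. There are at most $|U|^{k+1}$ pairs $(e,u)$, so by a union bound some family of $O(\log(|U|+2))$ subsets has such a member for every pair. Let $\mathcal L(U)$ be this family together with $U$.

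Suppose that $U$ is positive. Every positive member contains an edge, and a vertex omitted by some edge in $U$ is omitted by some positive member. So the intersection of the positive members equals the intersection of all the edges in $U$. It has $k$ vertices exactly when there is only one such edge.
\end{proof}

Every edge that our algorithms output comes from this test, so they never output a non-edge. It therefore suffices to achieve any positive constant success probability, and to run a constant number of independent copies in parallel.

\subsection{Isolation at all scales}

Fix a labeling, and let $e=\set{v_1,\dots,v_k}$ be an edge with $c(v_l)=l$ for all $l$. Write $d_l=\delta(v_l)$, and for $0\le t\le L$ let
\[
W(t)=\set{u\in V\ :\ h(u)\text{ and }h(v_{c(u)})\text{ agree on their first $t$ bits}}.
\]
These sets shrink as $t$ grows, and they all contain $e$.

\begin{definition}
The edge $e$ is \emph{isolated} if $d_1\le\dots\le d_k$ and $W(d_l)\setminus\set{v_l}$ is negative for every $l\in[k]$. The labeling is \emph{good} if it has an isolated edge with $d_k<L$ and $|W(d_k)|\le k+4^{L-d_k}$.
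\end{definition}

\begin{lemma}\label{lem:isolation}
A labeling has at most one isolated edge. If $E\neq\emptyset$, then a random labeling is good with probability at least $\frac12(2k)^{-k}$.
\end{lemma}

\begin{proof}
Suppose that $e=\set{v_1,\dots,v_k}$ and $e'=\set{v'_1,\dots,v'_k}$ are distinct isolated edges. Let $l$ be the first index with $v_l\ne v'_l$, and assume by symmetry that $\delta(v_l)\le\delta(v'_l)$. For $i<l$ we have $v'_i=v_i$. For $i\ge l$, both $h(v_i)$ and $h(v'_i)$ begin with $d_l=\delta(v_l)$ zeros. Hence $e'\subseteq W(d_l)$, where $W$ is defined from $e$. The only vertex of color $l$ in $e'$ is $v'_l$, so $v_l\notin e'$. This contradicts the isolation of $e$.

We prove the probability bound in three steps.

\medskip\noindent\emph{Step 1: a dominant edge.}
Given $\gamma:V\to\mathbb Z_{\ge0}$, call an edge $e$ \emph{dominant} if, for every $v\in e$, the set
\[
\big(e\cup\set{u:\gamma(u)\ge\gamma(v)}\big)\setminus\set v
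\]
is negative. At most one edge is dominant. Indeed, given two edges $e\ne e'$, let $v$ minimize $\gamma$ on their symmetric difference, say with $v\in e$. Then the displayed set contains $e'$.

Let the values $\gamma(u)$ be independent, with $\Pr[\gamma(u)=t]=2^{-t-1}$. We claim that a dominant edge exists with probability at least $2^{-k}$. Given any $\gamma$, start from the set $V$ and scan the vertices in nondecreasing order of $\gamma$, breaking ties in a fixed way. Delete a vertex whenever its deletion leaves a positive set. What remains is a minimal positive set, that is, an edge $e$. When $v\in e$ was scanned it could not be deleted, so $(e\cup\set{u:\gamma(u)>\gamma(v)})\setminus\set v$ is negative. This says that $e$ is dominant for the function $\gamma'$ obtained by adding $1$ to $\gamma$ on $e$. The map $\gamma\mapsto\gamma'$ is injective, since $\gamma'$ determines its dominant edge. Also $\Pr[\gamma']=2^{-k}\Pr[\gamma]$. Summing over $\gamma$ proves the claim.

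\medskip\noindent\emph{Step 2: sizes and colors.}
We may couple the random labeling with $\gamma$ so that $\delta=\min(\gamma,L)$. By Markov's inequality, the probability that $|S_t|\ge4^{L-t}$ for some $0\le t\le L$ is at most
\[
\sum_{t=0}^L n2^{-t}4^{t-L}\le 2n2^{-L}\le2^{-k-1}.
\]
If there is no such $t$, then $S_L=\emptyset$, and so $\delta=\gamma$. The colors are independent of the strings. Hence at least a $2^{-k-1}k^{-k}$ fraction of all labelings satisfy the following two conditions:
\begin{itemize}
\item $|S_t|<4^{L-t}$ for all $0\le t\le L$;
\item $\delta$ has a dominant edge $e=\set{v_1,\dots,v_k}$, with $c(v_l)=l$ and $\delta(v_1)\le\dots\le\delta(v_k)<L$.
\end{itemize}

\noindent\emph{Step 3: recentering.}
Given such a labeling, keep all the colors and the strings on $e$. For each $u\notin e$, replace $h(u)$ by the bitwise sum $h(u)\oplus h(v_{c(u)})$. The set $W(t)$ of the new labeling is exactly the set $e\cup S_t$ of the old one. So $e$ is isolated in the new labeling, and that labeling is good. The transformation is injective, because the new labeling determines its isolated edge, and applying the same operation again restores the old strings. Thus at least a $2^{-k-1}k^{-k}$ fraction of all labelings are good.
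\end{proof}

For $U\subseteq V$, let $U^{l,t}$ be obtained from $U$ by deleting the vertices of color $l$ whose string has $0$ in position $t$.

\begin{lemma}\label{lem:read}
Let $e$ be isolated, and suppose that $e\subseteq U\subseteq W(d_j)$. For every $l\le j$ and $t\in[L]$, the answer $Q(U^{l,t})$ equals bit $t$ of $h(v_l)$. If $j=k$, then $e$ is the only edge in $U$.
\end{lemma}

\begin{proof}
For $l\le j$ we have $U\subseteq W(d_l)$, so every edge in $U$ contains $v_l$. If the bit is $0$, then $U^{l,t}$ omits $v_l$ and is negative. If it is $1$, then $U^{l,t}$ contains $e$. When $j=k$, every edge in $U$ contains all of $v_1,\dots,v_k$.
\end{proof}

\section{Edge Finding Using Fewer Than $k$ Rounds}\label{sec:few}

Throughout this section $r<k$ and $\alpha=\alpha(k,r)$.

\subsection{Upper Bound}

A \emph{profile} is an integer vector $d$ with $0\le d_1\le\dots\le d_k<L$. The algorithm performs one \emph{run} for every profile, all in parallel. A run is \emph{correct} if the labeling is good and $d$ lists the depths of the isolated edge $e=\set{v_1,\dots,v_k}$. We must ensure that the correct run finds $e$, and that all the runs together are cheap.

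\paragraph{The operations of a run.}
For each $l$, a run keeps a string $\pi_l$ of length $z_l$, which in the correct run is a prefix of $h(v_l)$. Initially $\pi_l=0^{d_l}$, and the strings are only ever extended. A \emph{$j$-candidate} is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of strings of length $d_j$ such that, for each $l$, one of $\sigma_l$ and $\pi_l$ is a prefix of the other. Since $z_l\ge d_l$, the number of $j$-candidates is
\begin{equation}\label{eq:cand}
2^{\sum_{l<j}(d_j-z_l)^+}.
\end{equation}
A candidate defines the set
\[
B(\sigma)=\set{u\in V:\sigma_{c(u)}\text{ is a prefix of }h(u)}.
\]

\begin{lemma}\label{lem:cand}
In the correct run, exactly one $j$-candidate $\sigma$ has $B(\sigma)$ positive. It consists of the prefixes of $h(v_1),\dots,h(v_k)$ of length $d_j$, and it satisfies $B(\sigma)=W(d_j)$.
\end{lemma}

\begin{proof}
These prefixes form a candidate, whose set is $W(d_j)\supseteq e$. Take any other candidate $\sigma$, and let $l$ be the first index for which $\sigma_l$ is not a prefix of $h(v_l)$. We have $l<j$, because $\sigma_i=0^{d_j}$ for all $i\ge j$. For $i<l$, the string $\sigma_i$ agrees with $h(v_i)$ on $d_j\ge d_l$ bits. For $i\ge l$, both $\sigma_i$ and $h(v_i)$ begin with $d_l$ zeros. So $B(\sigma)$ is contained in the negative set $W(d_l)\setminus\set{v_l}$.
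\end{proof}

A run uses two operations, each of which is non-adaptive.

\begin{itemize}
\item $\Probe(j,b)$. For every $j$-candidate $\sigma$, query $B(\sigma)$, and query $B(\sigma)^{l,t}$ for all $l\le j$ and $d_j<t\le\min(L,d_j+b)$. This takes $O(b)$ queries per candidate. By Lemmas~\ref{lem:read} and~\ref{lem:cand}, the correct run learns the first $\min(L,d_j+b)$ bits of each of $h(v_1),\dots,h(v_j)$. The strings $\pi_1,\dots,\pi_j$ are extended accordingly.

\item $\Finish$. For every $k$-candidate $\sigma$ with $|B(\sigma)|\le k+4^{L-d_k}$, query $\mathcal L(B(\sigma))$, and output any edge found. This takes $O(L-d_k)$ queries per candidate. By the same lemmas, the correct run finds $e$.
\end{itemize}

A run is abandoned if a probe does not see exactly one positive candidate, or if the bits that the run learns are inconsistent. In every surviving run the lengths $z_l$ therefore grow as described, so the query counts below hold for all runs.

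\paragraph{The cost of a profile.}
Fix a profile $d$. For $a\le j$ define
\[
w(a,j)=\sum_{l=a}^j(d_j-d_l).
\]
This is nondecreasing in $j$, and $w(a,a)=0$. By~\eqref{eq:cand}, once $z_l=L$ for all $l<a$, there are at most $2^{w(a,j)}$ $j$-candidates.

For an integer $T\ge0$, the \emph{$T$-partition} cuts $[k]$ into intervals from left to right, making each interval $[a,j]$ as long as possible subject to $w(a,j)\le T$. Let $F$ be the least $T$ for which this partition has at most $r$ intervals, and let
\[
\Delta=\alpha L-F .
\]
Call $d$ \emph{critical} if $\Delta\le\sqrt L$. The next lemma shows that $\Delta$ is always positive, and that a critical profile is close to a staircase.

\begin{lemma}\label{lem:stairs}
Let $d$ be critical. Then $\Delta\ge\alpha$. Moreover, for $b=\lceil k\Delta/\alpha\rceil$ there are indices $1=a_1<\dots<a_{r+1}=k$ such that, with $w_i=w(a_i,a_{i+1})$:
\begin{enumerate}
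\item[(a)] $F\le w_i\le F+b$ for all $i\in[r]$, and $w_{i^*}=F$ for some $i^*\in[r]$;
\item[(b)] $d_l-d_{a_i}\le b$ whenever $a_i\le l<a_{i+1}$;
\item[(c)] $d_1\le b$ and $L-d_k\le b$.
\end{enumerate}
The number of critical profiles with a given value of $F$ is $O(b^k)$.
\end{lemma}

\begin{proof}
We have $F\ge\alpha L-\sqrt L\ge1$. The $(F-1)$-partition has more than $r$ intervals. Let $1=a_1<\dots<a_{r+1}\le k$ be the left ends of the first $r+1$ of them. Since the intervals are as long as possible, $w_i\ge F$ for all $i\in[r]$. If every $w_i$ exceeded $F$, the $F$-partition would begin with the same $r$ intervals, and would also have more than $r$ intervals. So $w_{i^*}=F$ for some $i^*$.

Put $g_i=a_{i+1}-a_i$ and $x_i=\sum_{a_i\le l<a_{i+1}}(d_l-d_{a_i})$. By the definition of $w_i$,
\begin{equation}\label{eq:step}
d_{a_{i+1}}-d_{a_i}=\frac{w_i+x_i}{g_i}.
\end{equation}
Summing over $i$ and rearranging gives
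\begin{equation}\label{eq:slack}
F\Big(\sum_{i=1}^r\frac1{g_i}-\frac1\alpha\Big)+\sum_{i=1}^r\frac{(w_i-F)+x_i}{g_i}+d_1+(L-d_{a_{r+1}})=\frac\Delta\alpha .
\end{equation}
Since $\sum_i g_i=a_{r+1}-1\le k-1$, definition~\eqref{eq:alpha} gives $\sum_i1/g_i\ge1/\alpha$. Thus every term on the left of~\eqref{eq:slack} is nonnegative. The last term is at least $1$, so $\Delta\ge\alpha$.

Suppose that $a_{r+1}<k$. Increasing $g_1$ by one then keeps $\sum_i g_i\le k-1$, and lowers $\sum_i1/g_i$ by at least $1/k^2$. So the first term of~\eqref{eq:slack} is at least $F/k^2=\Omega(L)$, whereas the right side is $O(\sqrt L)$. This contradiction shows that $a_{r+1}=k$. As $g_i\le k$, equation~\eqref{eq:slack} bounds each of $w_i-F$, $x_i$, $d_1$ and $L-d_k$ by $b$. This proves (a), (b) and (c).

Finally, fix $F$. There are at most $2^k$ choices for the indices $a_i$. By~\eqref{eq:step}, the profile is then determined by $d_1$, the $r$ numbers $w_i-F$, and the $k-1-r$ differences $d_l-d_{a_i}$ with $a_i<l<a_{i+1}$. These are $k$ integers between $0$ and $b$.
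\end{proof}

Handling one interval of the $F$-partition in each round already gives $\tilde O(n^\alpha)$ queries. To remove the logarithmic factors, a critical run reads only $b$ bits in each expensive probe. These few bits are enough to pay for the excess $w_i-F$ in the next round.

\begin{lemma}\label{lem:UBpoly}
For $r<k$ we have $R_{k,r}(n)=O(n^\alpha)$.
\end{lemma}

\begin{proof}
We give a schedule for each run, in two cases.

\medskip\noindent\emph{The profile is not critical.}
Let $j_1<\dots<j_{r'}=k$ be the right ends of the intervals of the $F$-partition, where $r'\le r$. Round $i<r'$ performs $\Probe(j_i,L)$, which makes $z_l=L$ for all $l\le j_i$. Round $r'$ performs $\Finish$. Each operation has at most $2^F$ candidates, and takes $O(L)$ queries per candidate. There are at most $L^k$ profiles, so these runs together take
\[
O\big(L^{k+1}2^{\alpha L-\sqrt L}\big)=O(2^{\alpha L})
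\]
queries.

\medskip\noindent\emph{The profile is critical.}
Take $b$, the $a_i$ and $i^*$ from Lemma~\ref{lem:stairs}, and note that $b=O(\Delta)=O(\sqrt L)$. The schedule is as follows.
\begin{itemize}
\item Every round $i<r$ performs $\Probe(a_{i+1}-1,L)$.
\item Every round $i$ with $i^*\le i<r$ also performs $\Probe(a_{i+1},b)$, in parallel.
\item Round $r$ performs $\Finish$.
\end{itemize}
The probes of the first kind ensure that $z_l=L$ for all $l<a_i$ when round $i$ begins. By (b) we have $w(a_i,a_{i+1}-1)\le kb$, so each of these probes takes $O(L2^{kb})=O(2^F)$ queries.

The remaining operation of a round $i$ with $i^*\le i\le r$ ranges over the $a_{i+1}$-candidates, and takes $O(b)$ queries for each. For $\Finish$ this uses $a_{r+1}=k$ and (c). We claim that there are at most $2^F$ such candidates. For $i=i^*$ there are at most $2^{w_{i^*}}=2^F$. For $i>i^*$, equation~\eqref{eq:step} gives $d_{a_{i+1}}-d_{a_i}\ge F/k\ge b$. The previous round performed $\Probe(a_i,b)$, so $z_{a_i}\ge d_{a_i}+b$. The term $l=a_i$ in~\eqref{eq:cand} is therefore at most $d_{a_{i+1}}-d_{a_i}-b$. Hence there are at most $2^{w_i-b}$ candidates, which is at most $2^F$ by (a).

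A critical run thus takes $O(b2^F)$ queries. By the count in Lemma~\ref{lem:stairs}, the critical runs together take
\[
\sum_F O\big(b^{k+1}2^F\big)=2^{\alpha L}\sum_F O\big(\Delta^{k+1}2^{-\Delta}\big)=O(2^{\alpha L})
\]
queries, because $\Delta=\alpha L-F$ ranges over positive numbers spaced at least one apart.

\medskip
Since $2^L=O(n)$, the total is $O(n^\alpha)$. Whenever the labeling is good, one run is correct and finds an edge. By Lemma~\ref{lem:isolation} this happens with constant probability.
\end{proof}

\subsection{Lower Bound}

Let $0<\rho_1\le\dots\le\rho_k$ satisfy $\sum_l\rho_l\le1/2$. We define a distribution $\D(\rho)$ over hypergraphs. Each vertex independently joins at most one of the \emph{parts} $A_1,\dots,A_k$, choosing $A_l$ with probability $\rho_l$. The edges are all the $k$-sets with one vertex in each part.

Let $Q_j(S)=1$ if $S$ meets each of $A_1,\dots,A_j$, and let $Q_j(S)=0$ otherwise. Thus $Q=Q_k$. Conditioned on $A_1,\dots,A_a$, the remaining vertices are still independent, and each joins $A_l$, for $l>a$, with a probability between $\rho_l$ and $2\rho_l$.

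\begin{lemma}\label{lem:hide}
Let $0\le a<j<k$. Conditioned on any values of $A_1,\dots,A_a$, every fixed set $S$ satisfies
\[
\Pr[Q_j(S)\ne Q(S)]=O\big((\rho_j/\rho_{j+1})^{j-a}\big).
\]
\end{lemma}

\begin{proof}
Let $g=j-a$, and let $s$ be the number of vertices of $S$ outside $A_1\cup\dots\cup A_a$. If the answers differ, then some $g$ of these vertices lie in $A_{a+1},\dots,A_j$ respectively, and the other $s-g$ all avoid some part $A_l$ with $l>j$. By a union bound, this has probability at most
\[
k\,(2s\rho_j)^g(1-\rho_{j+1})^{s-g}\le k\,(4s\rho_j)^g\exp(-s\rho_{j+1})\le k\,4^g\,g!\,(\rho_j/\rho_{j+1})^g .
\]
The last step uses $x^g\exp(-x)\le g!$ for $x\ge0$.
\end{proof}

In the lower bounds we fix the coins of the algorithm, by averaging. We may assume that the resulting deterministic algorithm respects its query budget on every sequence of answers, including sequences that no hypergraph produces.

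\begin{lemma}\label{lem:LBpoly}
For $r<k$ we have $R_{k,r}(n)=\Omega(n^\alpha)$.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_r$ attain the minimum in~\eqref{eq:alpha}. Put $m_i=g_1+\dots+g_i$, so that $m_0=0$ and $m_r=k-1$. Let $\varepsilon=1/(10k)$ and $N=\varepsilon^2n$, and define
\[
\rho_1=\frac1{\varepsilon n},\qquad
\rho_{l+1}=\begin{cases}N^{\alpha/g_i}\rho_l&\text{if $l=m_i$ for some $i\in[r]$},\\ \rho_l&\text{otherwise.}\end{cases}
\]
Then $\rho_k=N\rho_1=\varepsilon$. Some part is empty with probability at most $k\exp(-1/\varepsilon)\le0.1$. Hence a deterministic $r$-round algorithm with $q=R_{k,r}(n)$ queries finds an edge of $G\sim\D(\rho)$ with probability at least $0.6$.

Consider a \emph{simulated} execution, in which round $i$ is answered by $Q_{m_i}$ instead of $Q$. Its queries in round $i$ are determined by $A_1,\dots,A_{m_{i-1}}$. By Lemma~\ref{lem:hide}, each of them is answered wrongly with probability
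\[
O\big((\rho_{m_i}/\rho_{m_i+1})^{g_i}\big)=O(N^{-\alpha}).
\]
If no query is answered wrongly, the simulated and the real executions coincide.

The simulated output is determined by $A_1,\dots,A_{k-1}$, so it meets $A_k$ with probability at most $2k\varepsilon=0.2$. Every edge meets $A_k$. Therefore $0.6\le0.2+O(qN^{-\alpha})$, which gives $q=\Omega(n^\alpha)$.
\end{proof}

Lemmas~\ref{lem:UBpoly} and~\ref{lem:LBpoly} prove the first case of Theorem~\ref{thm:main}.

\section{Edge Finding Using at Least $k$ Rounds}\label{sec:many}

\subsection{Upper Bound}

With $k$ rounds we can treat the vertices of the isolated edge one at a time.

\begin{lemma}\label{lem:UBlog}
We have $R_{k,k}(n)=O(\log^2n)$ and $R_{k,2k}(n)=O(\log n)$.
\end{lemma}

\begin{proof}
Suppose that the labeling is good, with isolated edge $e=\set{v_1,\dots,v_k}$. The algorithm has $k$ stages, and it enters stage $l$ knowing $h(v_1),\dots,h(v_{l-1})$. For $0\le t\le L$ it forms the set
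\[
X_t=\set{u: c(u)<l,\ h(u)=h(v_{c(u)})}\ \cup\ \set{u: c(u)\ge l,\ \delta(u)\ge t}.
\]
If $t\le d_l$, then $e\subseteq X_t$. If $t\ge d_l$, then $X_t\subseteq W(d_l)$. If $t>d_l$, then also $v_l\notin X_t$, so $X_t$ is negative. Thus the $L+1$ queries $X_t$ reveal $d_l$, as the largest $t$ with a positive answer.

The set $U=X_{d_l}$ satisfies $e\subseteq U\subseteq W(d_l)$, so Lemma~\ref{lem:read} applies. If $l<k$, the queries $U^{l,1},\dots,U^{l,L}$ reveal $h(v_l)$. If $l=k$, the queries $\mathcal L(U)$ reveal $e$.

A stage therefore takes two rounds of $O(L)$ queries. It can also be done in one round of $O(L^2)$ queries, by making the queries of its second round for every possible value of $d_l$. Lemma~\ref{lem:isolation} gives a constant success probability.
\end{proof}

\subsection{Lower Bound}

We now show that an algorithm with far fewer than $\log^2n$ queries has to spend two rounds on each vertex.

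\begin{lemma}\label{lem:LBlog}
We have $R_{k,2k-1}(n)=\Omega(\log^2n)$. Moreover, $R_{k,r}(n)=\Omega(\log n)$ for every $r$.
\end{lemma}

\begin{proof}
For the second claim, hide a single uniformly random edge. A deterministic algorithm with $q$ queries has at most $2^q$ possible outputs, so $2^q\ge\frac23\binom nk$.

For the first claim, let $M=\lfloor(\log n)/(2k+2)\rfloor$ and $q=R_{k,2k-1}(n)$. We may assume that $q\le M^2$. Choose $\tau_1,\dots,\tau_k$ independently, with $\tau_l$ uniform on the $M$ integers in the range
\[
(2k-2l+1)M<\tau_l\le(2k-2l+2)M .
\]
Put $\rho_l=2^{-\tau_l}$, and draw $G\sim\D(\rho)$. For every choice of $\tau$,
\[
\rho_l/\rho_{l+1}\le2^{-M}\quad(l<k),\qquad \rho_k\le2^{-M},\qquad n\rho_1\ge2^{2M}.
\]
All the parts are nonempty with probability $1-o(1)$. So some deterministic algorithm with $2k-1$ rounds and $q$ queries succeeds with probability at least $2/3-o(1)$.

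Simulate this algorithm, answering rounds $2l-1$ and $2l$ by $Q_l$. The output takes the place of the missing round $2k$. Fix $l\in[k]$. The queries of round $2l-1$ are determined by $A_{<l}=(A_1,\dots,A_{l-1})$. Let $Y$ be the vector of their simulated answers. We claim that
\begin{equation}\label{eq:entropy}
H(Y\mid A_{<l},\tau)=O(q/M).
\end{equation}
To see this, fix $A_{<l}$ and all $\tau_i$ with $i\ne l$. This fixes the queries and leaves $\tau_l$ uniform. A query that misses an earlier part has answer $0$. For any other query, let $s$ be its number of vertices outside the earlier parts, and let $x=s2^{-\tau_l}$. Given $\tau_l$, the probability $p$ of a positive answer satisfies $p\le2x$ and $1-p\le\exp(-x)$. The entropy of the answer is thus at most
\[
2\sqrt{p(1-p)}\le2\sqrt{2x\exp(-x)}.
\]
As $\tau_l$ varies, $x$ runs through a geometric progression with ratio $2$, and the sum of these bounds is at most an absolute constant. Their average is therefore $O(1/M)$. Subadditivity of entropy gives~\eqref{eq:entropy}.

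Given $A_{<l}$ and $\tau$, call a value of $Y$ \emph{typical} if its conditional probability is at least $2^{-M/2}$. There are at most $2^{M/2}$ typical values. By~\eqref{eq:entropy} and Markov's inequality, applied to the logarithm of the reciprocal of this conditional probability, $Y$ is atypical with probability $O(q/M^2)$.

Suppose that $l<k$. Let $\mathcal F$ consist of the queries of round $2l-1$, together with all the queries that round $2l$ would make after some typical value of $Y$. This family is determined by $A_{<l}$ and $\tau$, and has at most $2q\,2^{M/2}$ members. Apply Lemma~\ref{lem:hide} with $a=l-1$ and $j=l$. The probability that $Q_l$ and $Q$ differ on some member of $\mathcal F$ is $O(q2^{M/2}2^{-M})=o(1)$. So rounds $2l-1$ and $2l$ are answered truthfully, except with probability $O(q/M^2)+o(1)$.

For $l=k$, round $2k-1$ is always answered truthfully. The typical values of $Y$ lead to at most $2^{M/2}$ outputs, and this list of outputs is determined by $A_{<k}$ and $\tau$. One of them meets $A_k$ with probability at most $2^{M/2}\cdot2k\,2^{-M}=o(1)$.

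Summing over $l$, the real execution succeeds with probability $O(q/M^2)+o(1)$. Hence $q=\Omega(M^2)=\Omega(\log^2n)$.
\end{proof}

Since $R_{k,r}(n)$ is nonincreasing in $r$, Lemmas~\ref{lem:UBlog} and~\ref{lem:LBlog} complete the proof of Theorem~\ref{thm:main}.

\section{Discussion and Open Problems}\label{sec:discussion}

For every fixed uniformity and number of rounds, complete $k$-partite hypergraphs with hidden parts (and additional isolated vertices) are the hardest inputs, up to a constant factor. The reason is Lemma~\ref{lem:isolation}: after a random labeling, the cost of finding an edge in any hypergraph is governed by just $k$ numbers, the depths of an isolated edge. Three questions remain.

\begin{itemize}
\item Our constants depend on $k$, and the isolation lemma alone loses a factor of about $(2k)^k$. What is the trade-off when $k$ grows with $n$?
\item Repetition reduces the failure probability to $\eta$, at the cost of a factor $O(\log(1/\eta))$. What is the right dependence on $\eta$ when there are several rounds?
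\item In reductions from search to decision, a small query is cheaper than a large one. What is the $r$-round complexity when the cost of a query is a power of its size, as in~\cite{DLM}?
\end{itemize}

\appendix
\section{Maximizing a Capped Valuation}\label{app:val}

The three lemmas below are the three parts of Theorem~\ref{thm:val}. The first uses the correspondence observed in~\cite{KN}.

\begin{lemma}\label{lem:capped}
Maximizing a valuation capped at $k$ in $r$ rounds takes $\Theta(R_{k,r}(n))$ value queries.
\end{lemma}

\begin{proof}
Let the edges be the $k$-sets of value $f(V)$. There is at least one, and a set $S$ is positive exactly when $|S|\ge k$ and $f(S)=f(V)$. So value queries simulate an edge-finding algorithm, with one extra query $f(V)$ in the first round. Conversely, the oracle $Q$ of a nonempty $k$-uniform hypergraph is itself a valuation capped at $k$, and its optimal sets of at most $k$ items are the edges.
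\end{proof}

An \emph{OXS valuation with $k$ unit-demand components} is given by $k$ buyers, each with a nonnegative value for every item. The value $f(S)$ is the maximum weight of a matching between $S$ and the buyers. Such a valuation is capped at $k$, and it is submodular~\cite{LLN}. Its values reveal more than whether a set contains an optimal bundle, so the lower bound needs a separate construction.

\begin{lemma}
Maximizing an OXS valuation with $k$ unit-demand components takes $\Theta(n^{k-1})$ non-adaptive value queries.
\end{lemma}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:capped}, since $\alpha(k,1)=k-1$.

For the lower bound, choose a uniformly random set $K$ of $k-1$ items. Give each other item an independent uniform \emph{type} in $\set{1,2}$, and choose $\beta\in\set{1,2}$ uniformly. For $i=1,2$, buyer $i$ values the items of type $i$ at $1$. Buyer $\beta$ and buyers $3,\dots,k$ value the items of $K$ at $2$. All other values are $0$. Let $\chi_i(S)\in\set{0,1}$ indicate whether $S$ has an item of type $i$. The resulting valuation is
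\[
f_\beta(S)=\begin{cases}2|S\cap K|+\chi_1(S)+\chi_2(S)&\text{if }K\not\subseteq S,\\ 2(k-1)+\chi_{3-\beta}(S)&\text{if }K\subseteq S.\end{cases}
\]
Indeed, in the first case buyers $3,\dots,k$ can take all of $S\cap K$. In the second case, every buyer can receive her highest value in $S$ at the same time.

Thus $f_1(S)\ne f_2(S)$ only if $K\subseteq S$ and all the items of $S\setminus K$ have the same type. For a fixed set of size $s$, this has probability at most $(s/n)^{k-1}2^{k-s}=O(n^{1-k})$. So a deterministic algorithm with $q$ non-adaptive queries gives the same output for both values of $\beta$, except with probability $O(qn^{1-k})$.

With probability $1-o(1)$ both types occur. The optimal sets are then exactly the sets $K\cup\set u$ with $u$ of type $3-\beta$, so no output is correct for both values of $\beta$. The success probability is at most $1/2+O(qn^{1-k})+o(1)$, which gives $q=\Omega(n^{k-1})$.
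\end{proof}

\begin{lemma}
A submodular valuation capped at $k$ can be maximized in two rounds with $O(\log^4n+\log^kn)$ value queries.
\end{lemma}

\begin{proof}
Draw a random labeling, and for $t\in[L]$ let
\[
P_t=\set{u\in S_{t-1}\setminus S_t\ :\ f(S_t\cup\set u)>f(S_t)},\qquad P=\bigcup_{t\in[L]}P_t .
\]
By submodularity and monotonicity, an item of $S_{t-1}\setminus(S_t\cup P_t)$ adds nothing to any superset of $S_t$. Deleting these items for $t=1,\dots,L$ in turn shows that $f(P\cup S_L)=f(V)$.

We bound $|P|$ by the argument of the sampling lemma of~\cite{GW}. The events $\delta(u)=t-1$ and $\delta(u)\ge t$ both have probability $2^{-t}$, and both are independent of $S_t\setminus\set u$. Hence
\[
\E|P_t|=\E\,\big|\set{u\in S_t: f(S_t)>f(S_t\setminus\set u)}\big|\le k,
\]
where the inequality holds because $f$ is capped at $k$. Also $\Pr[S_L\ne\emptyset]\le n2^{-L}\le1/16$. So with probability at least $7/8$ we have $S_L=\emptyset$ and $|P|\le m$, where $m=16kL$. Assume that this is the case.

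For $T\subseteq S_{t-1}$, we have $f(S_t\cup T)>f(S_t)$ exactly when $T$ meets $P_t$. A set of at most $m$ items can be identified by $O(m^2\log n)$ non-adaptive tests of this kind~\cite{DH}. The first round does this for every $t$, and finds $P$ with $O(\log^4n)$ queries. The second round queries the $O(\log^kn)$ subsets of $P$ with at most $k$ items. Since $f(P)=f(V)$ and $f$ is capped at $k$, one of them is optimal.
\end{proof}

\end{document}
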